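# Manpower Transitions between Steady States

Claude

*Autonomous unpublished manuscript*

Whether an organization can move from one workforce structure to another is one of the oldest questions in manpower planning. With a given deadline it is a linear program, but failure at one deadline does not rule out success at a later one. We answer the question without a deadline, for two structures that can each be maintained, under arbitrary time-invariant linear targets and with divisible headcounts. A transition exists exactly when some set of HR activities passes a present-value test at every interest rate. Positive rates govern the departure, negative rates govern the arrival, and the rate zero governs the total use of temporary measures. The criterion needs no slack in the targets, and it covers the time-in-grade model of Jaillet, Loke and Sim at every positive risk level. For finitely many activities and rational data, we show that attainability between steady states is coNP-complete, is decidable in polynomial time when the number of constraints per period is fixed, and never requires more than exponentially many periods. In that setting, the infimal one-off cost of a transition is the value of a single linear program. The same results decide reachability between two equilibria of any rational discrete-time linear system with polyhedral state and input constraints.

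## 1. Introduction

An organization that changes its way of working cannot replace its workforce overnight. Employees hired under the old policy remain for years, and the budget, the headcount and the required output must be respected while the two generations overlap. The old policy and the new one may each meet every target, and yet every route between them may miss one.

Jaillet et al. (2022) show how to plan hiring and promotion over a fixed horizon when attrition is uncertain and depends on time-in-grade. They identify the possibility and the cost of moving between two organizations of work as the central questions of the Markov tradition. They also note that earlier work with time-in-grade did not settle attainability. We take up these questions with the horizon left free.

### Reorganizing a Workforce

We are given two steady states, each of which meets the targets year after year, and we ask:

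1. Can the organization pass from the first to the second in **finitely many periods**, meeting every target on the way?
2. If it can, what is the **least cost** in temporary measures, such as dismissals or budget overruns?

When all targets are inequalities with slack at both ends, a slow interpolation answers the first question. However, constant size is an equality, and optimized steady states typically have binding targets. Interpolation can then fail at every speed. A transition may also need activities that neither steady state uses.

### Literature Review

Attainability and maintainability in Markov manpower systems were developed by Davies (1973), Grinold and Stanford (1974) and Bartholomew (1982), among others. Kalamatianou (1987) adds pressure from delayed promotions. Vassiliou and Papadopoulou (1992) study maintainability in semi-Markov systems, and Verbeken and Guerry (2024) describe attainable regions for such systems. For a given pair of structures, one can solve a linear program for each horizon in turn, but this search never ends when the answer is negative. We know of no earlier stopping rule that allows general targets.

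In control theory, Brammer (1972), Aubin et al. (1986) and Kaba and Camlibel (2015) give eigenvector tests for controllability under conic constraints. These concern the system as a whole, rather than a given pair of states. Lohéac et al. (2018) connect steady states in the interior of a constraint set. For a given pair of arbitrary states and a polytope of controls, Fijalkow et al. (2019) show that reachability is at least as hard as the Positivity Problem for linear recurrences. They decide reachability from the origin when there are no state constraints, zero is relatively interior to the control set, and the system matrix is stable and has a power with real spectrum. We require both endpoints to be steady, and need none of these other hypotheses.

The closest mathematical work concerns positive polynomials. Pólya (1928) shows that a polynomial that is positive on the positive half-line acquires nonnegative coefficients when multiplied by a high power of $1+z$. Einsiedler et al. (2003) give a local-global principle for positive elements of polynomial modules, and Dong (2023) treats one homogeneous equation in polynomial time. The case of our Theorem 1 in which both steady states are zero is essentially the one-variable case of that principle. Cantor and Lippman (1983) and Adler and Gale (1997) use related ideas to link repeatable investments with present values at all interest rates. Two different endpoints bring new conditions: each constrains a different half of the interest rates, and a first-order condition joins the halves.

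### Contributions

Our results apply to any time-invariant linear manpower model.

1. We characterize attainability between steady states (Theorem 1). The proof constructs a transition that passes through every discount factor in turn.
2. For finite rational models, we give a decision procedure, determine the complexity of the problem, and bound the duration of a transition (Theorem 2).
3. For finite models, we reduce the infimal cost over all durations to one linear program, for costs that are equal in the two steady states (Theorem 3).

Section 4 gives a closed-form transition when headcount is the only constraint. It also shows that a second target can make a reform irreversible. Appendix B gives a more restricted result for starting points that are not steady.

### Notation

Let $[n]=\{1,\ldots,n\}$ and let $\mathbf 1$ be the vector of ones. Vector inequalities hold coordinatewise. We write $\mathbb R[z]$ and $\mathbb R(z)$ for polynomials and rational functions in $z$. A number $\zeta>0$ is a discount factor, corresponding to the interest rate $1/\zeta-1$. A tilde marks a random variable.

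## 2. Manpower Planning without a Deadline

### HR Activities and Targets

An *activity* is something that HR can start in any nonnegative amount, with proportional consequences over at most $M$ further periods. Hiring into a grade with a planned promotion date is an example. The slack in an inequality target also counts as an activity. Let $x^t\in\mathbb R^n$ hold the amounts started in period $t$. The $m$ targets and flow balances are

$$
\sum_{\tau=0}^{M}A_\tau x^{t-\tau}=b,\qquad x^t\ge 0\qquad \forall t\in\mathbb Z. \tag{1}
$$

We write $A(z)=\sum_\tau A_\tau z^\tau$. Model (1) makes the following assumption.

**Assumption 1** *Headcounts are divisible, and the coefficients and targets do not depend on calendar time.*

Targets that grow by a common factor $g$ per period are covered by dividing $x^t$ by $g^t$.

A *steady state* is a vector $x\ge0$ with $A(1)x=b$. A *transition* between steady states $x^-$ and $x^+$ is a solution of (1) with $x^t=x^-$ for $t<0$ and $x^t=x^+$ for $t\ge T$, for some *duration* $T$. If one exists, $x^+$ is *attainable* from $x^-$. A transition *uses* activity $i$ if $x_i^t>0$ for some $t\in\mathbb Z$. Throughout,

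$$
\delta=x^+-x^-,\qquad S^\pm=\{i:x_i^\pm>0\},\qquad S=S^-\cup S^+.
$$

The classical model $s^t=s^{t-1}P+h^t$, $\sum_i s_i^t=1$, has the form (1), with the stocks $s^t$ and hires $h^t$ as activities. A path between two maintainable structures becomes a transition when the maintaining decisions are added before and after it. Controlled promotions and transfers only add further activities.

### Time-in-Grade and Uncertain Attrition

In the model of Jaillet et al. (2022), HR chooses the size of each cohort entering a grade. It also chooses a *schedule* $p\in[0,1]^M$, where $p^\tau$ is the fraction kept in the grade after $\tau$ years. Those kept face binomial attrition, with integrality relaxed. Each target requires the violation $\tilde Z$ to satisfy

$$
C_k[\tilde Z]=k\log\mathbb E\exp(\tilde Z/k)\le0.
$$

Here $k$ is the risk level, and $C_\infty$ is the expectation. The targets concern headcount, budget, productivity, span of control and dismissals. Their pipeline invariance property places this model within (1).

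**Proposition 1** *Fix $k\in(0,\infty]$ and time-invariant data in this model. Take as activities the pairs (grade, schedule) and the target slacks. One stationary policy can be changed into another in finitely many periods, with all targets met at risk level $k$, if and only if the corresponding system (1) has a transition using finitely many activities. When $k=\infty$, it suffices to keep $M+1$ schedules per grade.*

*Proof.* See Appendix A.1. □

## 3. A Present-Value Criterion

Fix a finite set $J\supseteq S$ of activities, and let $A_J$ consist of the corresponding columns. Vectors in this section are indexed by $J$.

### Prices

We use the following fact (Forney 1975). Every subspace of $\mathbb R(z)^J$ has a basis of polynomial vectors that remain independent when any complex number is substituted for $z$. Such a basis is obtained by repeatedly choosing a polynomial vector of least degree that is independent of those already chosen. The resulting matrix has a one-sided polynomial inverse.

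Let the rows of $R_J(z)$ be such a basis for the row space of $A_J(z)$, and let the columns of $F_J(z)$ be such a basis for its kernel. For every polynomial vector $\Delta$ and every $\zeta>0$,

$$
A_J\Delta=0\iff R_J\Delta=0,\qquad \ker R_J(\zeta)=\operatorname{range}F_J(\zeta). \tag{2}
$$

A *loss vector at $\zeta$* is a nonzero vector $y\ge0$ in the row space of $R_J(\zeta)$. It *supports* a steady state $x$ if $y_i=0$ whenever $x_i>0$. We also define

$$
W_J=\{w: R_J(1)w=R_J'(1)\delta,\ \ w_i\ge0\ \ \forall i\in J\setminus S\}
$$

if $R_J(1)\delta=0$, and $W_J=\emptyset$ otherwise.

REMARK 1. We have $A_J=ER_J$ for a polynomial matrix $E$, and $E(\zeta)$ is injective whenever $A_J(\zeta)$ has its generic rank. At such a point, $A_J$ can replace $R_J$ in these definitions. A loss vector is then $y^\top=\pi^\top A_J(\zeta)$, the discounted net cost of each activity under prices $\pi$ on the constraints. Support means that the activities in use break even and no activity makes a profit.

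**THEOREM 1 (Attainability).** *There is a transition from $x^-$ to $x^+$ that uses exactly the activities in $J$ if and only if*

- *(a) no loss vector at any $\zeta\in(0,1)$ supports $x^-$;*
- *(b) no loss vector at any $\zeta\in(1,\infty)$ supports $x^+$;*
- *(c) some $w\in W_J$ has $w_i>0$ for all $i\in J\setminus S$.*

The theorem allows real coefficients and refers only to the columns in $J$. It therefore applies to Proposition 1 at every risk level $k>0$. We begin with the obstructions.

**Lemma 1** *Consider a transition that uses only activities in $J$. If a loss vector $y$ violates (a) or (b), the transition uses no activity with $y_i>0$. Moreover, $w=\sum_{t\ge0}(x^t-x^+)$ belongs to $W_J$.*

*Proof.* Put $\Delta(z)=\sum_t(x^t-x^{t-1})z^t$ and $v(z)=\sum_{t\ge0}(x^t-x^+)z^t$. These are polynomials, and $\Delta=\delta+(1-z)v$. The equations in (1) are equivalent to $A_J\Delta=0$, and hence to $R_J\Delta=0$.

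Suppose that $y$ supports $x^-$ at $\zeta<1$. Then

$$
\sum_{t\in\mathbb Z}\zeta^t y^\top x^t=\sum_{t\in\mathbb Z}\zeta^t y^\top(x^t-x^-)=\frac{y^\top\Delta(\zeta)}{1-\zeta}=0.
$$

All terms on the left are nonnegative, so all vanish. If $y$ supports $x^+$ at $\zeta>1$, the same identity holds with $x^+$ in place of $x^-$, and the series again converges.

Finally, evaluating $R_J\Delta=0$ and its derivative at $1$ gives $R_J(1)\delta=0$ and $R_J(1)v(1)=R_J'(1)\delta$. For $i\notin S$, we have $v_i(1)=\sum_t x_i^t\ge0$. □

### Building a Transition

If a deviation from a steady state grows by the factor $1/\zeta$ per period, its effect on the constraints is given by $A(\zeta)$. A finite reform starts from nothing, grows ever more slowly, and then dies out ever faster. It therefore meets the whole range of discount factors. We shall use, at each date, an adjustment suited to the factor of that date.

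A *move* is a pair $(\phi,v)\in[0,1]\times\mathbb R[z]^J$ for which $\Delta=\phi\delta+(1-z)v$ satisfies $R_J\Delta=0$. It carries out a fraction $\phi$ of the reform while ignoring nonnegativity. Table 1 assigns tests to a move. The move is *good at $\zeta$* if every test that applies at $\zeta$ is positive there. Convex combinations preserve this property.

**Table 1** Tests for a Move

| Activity | Index set | Test polynomial | Applies on |
|---|---|---|---|
| Introduced | $S^+\setminus S^-$ | $\Delta_i$ | $(0,1]$ |
| Withdrawn | $S^-\setminus S^+$ | $-\Delta_i$ | $[1,\infty)$ |
| Temporary | $J\setminus S$ | $v_i$ | $(0,\infty)$ |
| Continuing | $S^-\cap S^+$ | none | |

Write $\zeta(\theta)=\theta/(1-\theta)$ and $\kappa_s=2^{-N}\binom Ns$.

**Lemma 2** *Assume (a) and (b), and let $w$ be as in (c). There is a continuous piecewise linear path of moves $(\phi_\theta,v_\theta)$, $\theta\in[0,1]$, that is constant near each endpoint and is good at $\zeta(\theta)$ for every $\theta\in(0,1)$. It satisfies $\phi_{1/2}=1$ and $v_{1/2}(1)=w$.*

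The next lemma is Pólya's argument with slowly varying coefficients.

**Lemma 3** *Let $p_\theta$ be a continuous piecewise linear path of polynomials of degree at most $d$, constant near each endpoint of $[0,1]$. Let $0<\beta\le2/3$ and $P_N(z)=\sum_{s=0}^N\kappa_s z^s p_{s/N}(z)$. The following hold for all large $N$.*

1. *If $p_\theta(\zeta(\theta))>0$ for $0<\theta\le\beta$, the coefficient of $z^t$ in $P_N$ is nonnegative for $t\le\beta N$.*
2. *If $p_\theta(\zeta(\theta))>0$ for $1-\beta\le\theta<1$, it is nonnegative for $t\ge(1-\beta)N+d$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Necessity follows from Lemma 1. For sufficiency, take the path of Lemma 2. Put $\Delta_\theta=\phi_\theta\delta+(1-z)v_\theta$, and let $d$ bound the degrees of all $v_\theta$ and $\Delta_\theta$. Define

$$
\lambda=\sum_s\kappa_s\phi_{s/N},\qquad
G_t=\frac1\lambda\sum_{s\le t}\kappa_s\phi_{s/N},\qquad
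\sum_tV^tz^t=\frac1\lambda\sum_s\kappa_sz^sv_{s/N}(z),
$$

and set

$$
x^t=(1-G_t)x^-+G_tx^++V^t. \tag{3}
$$

The sequence $G_t$ increases from $0$ to $1$. Thus $x^t=x^-$ for $t<0$ and $x^t=x^+$ for $t>N+d$. The increments of $x$ have generating polynomial $\lambda^{-1}\sum_s\kappa_sz^s\Delta_{s/N}$, which $R_J$ annihilates. Hence the equations in (1) hold.

We have $\max_s\kappa_s\le N^{-1/2}$ and $\sum_s\kappa_s|s/N-1/2|\le N^{-1/2}$. Since the path is Lipschitz,

$$
\lambda=1+O(N^{-1/2}),\qquad \max_t\|V^t\|=O(N^{-1/2}),\qquad \sum_tV^t=w+O(N^{-1/2}). \tag{4}
$$

By the symmetry of $\kappa$, we also have $G_t=1/2+O(N^{-1/2})$ when $|t-N/2|\le d+1$. We now check nonnegativity for large $N$.

*Continuing activities.* By (3) and (4), $x_i^t\ge\min(x_i^-,x_i^+)-O(N^{-1/2})>0$.

*Introduced activities.* Apply Lemma 3(1) to $\Delta_{\theta,i}$ with $\beta=1/2$. The sequence $x_i^t$ starts at zero and is nondecreasing up to $N/2$. For $t>N/2$, it is at least $x_i^+/2-O(N^{-1/2})$.

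*Withdrawn activities.* Apply Lemma 3(2) to $-\Delta_{\theta,i}$ with $\beta=1/2$. From $N/2+d$ onward, the sequence is nonincreasing and ends at zero. Before then, it is at least $x_i^-/2-O(N^{-1/2})$.

*Temporary activities.* Here $x_i^t=V_i^t$. Apply both parts of Lemma 3 to $v_{\theta,i}$ with $\beta=2/3$. They cover all $t$ once $N\ge3d$. By (4), the total use tends to $w_i>0$, so the activity is used. □

### 3.1. Solving the Model

Suppose now that there are finitely many activities. The set $J$ can be found by elimination. Start with $J=[n]$ and repeat the following steps.

1. If $W_J$ is empty, answer *no*. If (a), (b) and (c) hold, answer *yes*.
2. If a loss vector $y$ violates (a) or (b), let $Z=\{i:y_i>0\}$. Otherwise, let $Z$ contain those $i\in J\setminus S$ for which $w_i=0$ throughout $W_J$.
3. If $Z$ meets $S$, answer *no*. Otherwise, delete $Z$ from $J$.

The set $Z$ is nonempty; in the second case of Step 2 this follows from the convexity of $W_J$. By Lemma 1, no transition uses an activity in $Z$. The procedure therefore stops within $n+1$ rounds, and its answer is correct by Lemma 1 and Theorem 1. If it answers *yes*, the final set $J^*$ consists of exactly the activities that some transition uses.

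**THEOREM 2 (Complexity).** *Let $A_0,\ldots,A_M$, $b$ and the steady states $x^\pm$ be rational, with total bit length $\ell$.*

1. *Attainability can be decided in time $n^{m-1}\ell^{O(1)}$. When the answer is yes, $J^*$ is found in the same time.*
2. *When $m$ is part of the input, attainability is coNP-complete, even for $M=1$.*
3. *If a transition exists, there is one of duration at most $2^{\ell^{O(1)}}$.*

*Proof.* See Appendix A.4. □

REMARK 2. With $L$ grades and $k=\infty$, the model of Jaillet et al. (2022) has at most $2L+3$ constraints per period. For a fixed number of grades, the procedure is therefore polynomial however finely time-in-grade is recorded. Exponential durations cannot be excluded, as a limit $x_i^t-x_i^{t-1}\le2^{-j}$ shows.

We turn to cost. Let $c\in\mathbb R^n$ satisfy $c^\top x^-=c^\top x^+$, so that the excess cost $\sum_t c^\top(x^t-x^+)$ is a finite sum. This includes every charge on activities that neither steady state uses.

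**THEOREM 3 (Cost).** *If there are finitely many activities, $x^+$ is attainable from $x^-$, and $c^\top\delta=0$, then*

$$
\inf_{\text{transitions}}\ \sum_t c^\top(x^t-x^+)=\inf\{c^\top w:w\in W_{J^*}\}.
$$

*Proof.* Lemma 1 gives the inequality $\ge$. For $w$ as in (c), the transition (3) costs $c^\top\sum_tV^t$, which tends to $c^\top w$ by (4). Such points $w$ are dense in the convex set $W_{J^*}$. □

## 4. Reorganization in a Firm

### Constant Headcount

Suppose that the only constraint is a constant headcount, and that everyone retires within $M$ periods of being hired. Take the permitted career paths as activities. Each entry of the row $A_\tau$ is then the probability of still being employed after $\tau$ periods.

**Proposition 2** *Let $m=1$, $b>0$ and $A_\tau\ge0$ for all $\tau$. Any two steady states are joined by the following transition of duration at most $M$:*

$$
x^t=\big(1-G^+(t)\big)x^-+G^-(t)\,x^+,\qquad G^\pm(t)=\frac1b\sum_{\tau\le t}A_\tau x^\pm .
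$$

*Proof.* Both $G^\pm$ increase from $0$ to $1$ and reach $1$ by period $M$. Put $a_\tau^\pm=A_\tau x^\pm$. The left side of (1) equals

$$
b-\sum_\tau a^-_\tau G^+(t-\tau)+\sum_\tau a^+_\tau G^-(t-\tau).
$$

Each sum equals $b^{-1}\sum_{\tau+\sigma\le t}a_\tau^-a_\sigma^+$, so they cancel. □

Thus each policy is phased in or out along the tenure distribution of the *other* policy. The workforce has exactly its new composition after two career lengths, with no additional dismissals. The corresponding statement fails in the classical Markov model, where an occupied grade with $P_{ii}>0$ never empties.

### An Irreversible Reform

Consider two career tracks with the same survival curve. A constant headcount then fixes the total intake, which we normalize to one. The old track exactly meets a productivity target. Placing a recruit on the new track changes expected output by $1$, $-\alpha$ and $4$ in the first three years, the second year being spent in training. Let $0<\alpha<5$, so that the new track is more productive in the long run.

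The activities are old hires, new hires and surplus output. With $p(z)=1-\alpha z+4z^2$,

$$
A(z)=\begin{pmatrix}1&1&0\\0&p(z)&-1\end{pmatrix},\qquad x^-=(1,0,0),\qquad x^+=(0,1,5-\alpha).
$$

Conditions (b) and (c) hold. Up to scale, the only candidate for a loss vector supporting $x^-$ is $(0,-p(\zeta),1)$. The reform is therefore possible exactly when $p>0$ on $(0,1)$, that is, when $\alpha<4$. The reverse transition requires $p>0$ on $(1,\infty)$, which always holds.

For $4\le\alpha<5$, the firm can abandon the better track but can never adopt it. This is so although both the first-year effect and the long-run effect of adoption are favorable. As $\alpha\uparrow4$, the shortest transition becomes arbitrarily long, since otherwise compactness would give a transition at $\alpha=4$. No horizon depending only on the dimensions of the model can therefore settle attainability.

If the firm may also buy output temporarily, (a)–(c) hold for every $\alpha<5$, and Theorem 3 gives an infimal purchase of zero. For $\alpha\ge4$, some outside help is indispensable, but any positive amount suffices.

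## 5. Conclusions

For steady states of a time-invariant linear manpower model, attainability is determined by present values. When a finite model admits no transition, a short sequence of price arguments and linear programs proves it. When it admits one, binomial weights produce a plan, and a linear program gives the infimal one-off cost.

The criterion covers uncertain attrition at a fixed risk level, whereas the algorithm requires finitely many activities with rational coefficients. Our construction does not minimize duration, and we do not treat integer headcounts.

## A. Proofs Omitted from the Main Text

### A.1. Proof of Proposition 1

Let $q^\tau$ be the retention probabilities of a grade, and put $\rho^\tau(y)=\log(1-q^\tau+q^\tau e^y)$. Consider a cohort of size $x$ with schedule $p$, and let $\tilde s^\tau$ be its stock after $\tau$ years. Repeated conditioning gives

$$
\log\mathbb E e^{y\tilde s^\tau}=x\,p^0\rho^1\big(p^1\rho^2(\cdots p^{\tau-1}\rho^\tau(y))\big).
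$$

Each target involves a cohort through a multiple of one of its stocks, and cohorts are independent. Every target is therefore linear in the cohort sizes, with coefficients depending only on grade, schedule and lag. A change of policy over finitely many periods uses finitely many schedules, and so gives a transition.

Conversely, a transition may split one intake among several schedules. Represent each part by the vector $x(1,p^0,p^0p^1,\ldots)\in\mathbb R^{M+1}$. Its contribution to each target is a convex, positively homogeneous function of this vector, being a composition of perspectives of the increasing convex functions $\rho^\tau$ (Jaillet et al. 2022, Theorem 1 and Proposition 6). The contribution is thus subadditive. The sum of the vectors is nonnegative and nonincreasing, so it represents a single cohort with a single schedule. Merging the parts therefore keeps every target satisfied.

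When $k=\infty$, the contributions are linear in the representing vector. The cone of these vectors is generated by the $M+1$ vectors $(1,\ldots,1,0,\ldots,0)$. □

### A.2. Proof of Lemma 2

Write $R=R_J$ and $F=F_J$. We first find a finite list of moves that contains a good move at every $\zeta>0$.

For $\zeta<1$, a move $(0,v)$ is good exactly when $v(\zeta)$ is positive on $J\setminus S^-$. By Gordan's alternative, either some vector in $\ker R(\zeta)$ is positive on this set, or some nonzero $y\ge0$ that vanishes on $S^-$ is orthogonal to $\ker R(\zeta)$. Condition (a) excludes the second case. By (2), the system

$$
(F(\zeta)a)_i\ge1\qquad\forall i\in J\setminus S^-
$$

is feasible. A minimal face of this polyhedron contains a point with $a_C=F_{IC}(\zeta)^{-1}\mathbf 1$ and all other entries zero, for some nonsingular square submatrix $F_{IC}(\zeta)$. Define

$$
v^{IC}=\det(F_{IC})\,F_{\cdot C}\operatorname{adj}(F_{IC})\mathbf 1.
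$$

At $\zeta$, this vector equals $\det(F_{IC}(\zeta))^2F(\zeta)a$. Hence $(0,v^{IC})$ is a move that is good at $\zeta$. If no test applies, use the zero move. The same argument works for $\zeta>1$, using (b) and $J\setminus S^+$. There are only finitely many pairs $(I,C)$.

For $\zeta=1$, use (2) to choose $a$ with $F(1)a=\delta$. Then $v^0=(Fa-\delta)/(1-z)$ is a polynomial vector and $(1,v^0)$ is a move. Differentiating its defining equation gives $R(1)v^0(1)=R'(1)\delta$. Consequently, $w-v^0(1)=F(1)a'$ for some $a'$. The move $(1,v^0+Fa')$ has $v(1)=w$ and $\Delta(1)=\delta$, so it is good at $1$. Add it to the list.

Let $\zeta_1<\cdots<\zeta_K$ consist of $1$ and the positive roots of all nonzero test polynomials of listed moves. Put $\zeta_0=0$ and $\zeta_{K+1}=\infty$. Choose a listed move $f_j$ that is good at $\zeta_j$, taking the move just constructed at $1$.

Every test that applies somewhere in $(\zeta_{j-1},\zeta_{j+1})$ also applies at $\zeta_j$. For $f_j$, such a test is positive at $\zeta_j$ and has no root in that interval. Thus $f_j$ is good throughout the interval.

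Put $\theta_j=\zeta_j/(1+\zeta_j)$. Let the path equal $f_j$ at $\theta_j$, pass linearly from $f_j$ to $f_{j+1}$ on the middle third of $[\theta_j,\theta_{j+1}]$, and be constant on the remaining intervals. Convexity of goodness completes the proof. □

### A.3. Proof of Lemma 3

Write $p_\theta(z)=\sum_jp_{\theta,j}z^j$. The coefficient of $z^t$ in $P_N$ is

$$
\sum_{j=0}^d p_{(t-j)/N,\,j}\,\kappa_{t-j}, \tag{5}
$$

where terms with $t-j\notin[0,N]$ are zero.

Under the hypothesis of part 1, the lowest nonzero coefficient $p_{0,j_0}$ of $p_0$ is positive. Choose $0<\epsilon<\min(\beta,1/2)$ such that the path is constant on $[0,\epsilon]$ and $2\epsilon\sum_j|p_{0,j}|\le p_{0,j_0}$. For $s\le\epsilon N$, we have $\kappa_{s-1}\le2\epsilon\kappa_s$. For $t\le\epsilon N$, the sum (5) is therefore at least

$$
\kappa_{t-j_0}\Big(p_{0,j_0}-2\epsilon\sum_j|p_{0,j}|\Big)\ge0.
$$

For $\epsilon N\le t\le\beta N$ and $N\ge d/\epsilon$, we have, uniformly,

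$$
\frac{\kappa_{t-j}}{\kappa_t}=\prod_{i=0}^{j-1}\frac{t-i}{N-t+i+1}=\zeta(t/N)^j+O(1/N).
$$

Hence (5) equals $\kappa_t[p_{t/N}(\zeta(t/N))+O(1/N)]$. Since $\zeta(t/N)\le2$, the implied constant is at most $2^{O(d)}$ times a bound on the coefficients and Lipschitz constant of the path. The function $p_\theta(\zeta(\theta))$ has a positive minimum on $[\epsilon,\beta]$, which proves part 1.

For part 2, apply part 1 to $z^dp_{1-\theta}(1/z)$. This replaces $P_N(z)$ by $z^{N+d}P_N(1/z)$. □

### A.4. Proof of Theorem 2

We use two standard facts about rational univariate polynomials (Basu et al. 2006). First, the sign patterns taken by a list of them on an interval can be found in polynomial time. Second, if degree and bit length are $\ell^{O(1)}$, the complex roots have modulus at most $2^{\ell^{O(1)}}$, and distinct roots are at least $2^{-\ell^{O(1)}}$ apart.

**Running time and membership in coNP.** By Cramer's rule, the kernel of $A_J$ is spanned by polynomial vectors of degree at most $mM$. Its row space is spanned by vectors of degree at most $M$. For each degree bound, the equations $A_Jf=0$, and afterwards $f^\top F_J=0$, are rational linear systems of polynomial size. The greedy construction therefore finds $F_J$ and $R_J$ in polynomial time. The questions about $W_J$ are linear programs.

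Let $R_J$ have $r\le m$ rows. If $r=0$, there are no loss vectors. Otherwise, the cone $\{\pi:\pi^\top R_J(\zeta)\ge0\}$ is pointed. Every loss vector is a sum of loss vectors arising from its extreme rays, and if the sum supports a steady state, so does each summand.

An extreme ray is orthogonal to $r-1$ independent columns of $R_J(\zeta)$, indexed by some set $C$. Its loss vector is then a multiple of $y^C(\zeta)$, where $y_i^C(z)$ is the determinant formed by the columns $C$ of $R_J(z)$ followed by column $i$. Conversely, $y^C(\zeta)$ always lies in the row space.

Thus (a) fails exactly when, for some $C$ and some $\zeta\in(0,1)$, one of $\pm y^C(\zeta)$ is nonnegative, nonzero and vanishes on $S^-$. The same holds for (b), with $(1,\infty)$ and $S^+$. For a given $C$, this is a question about univariate sign patterns. There are at most $n^{m-1}$ sets $C$, which proves part 1.

A negative answer is certified by specifying, for each round, the set $C$ and sign pattern used, or the use of $W_J$. Each round can be checked in polynomial time, so the problem is in coNP.

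**Hardness.** We use a single quadratic equation to enforce discrete choices, in the spirit of Matsui (1996), together with the tent-map expansion of the parabola used by Yarotsky (2017).

Take a 3-CNF formula in $\nu$ variables and put $K=3\nu+3$. Let $P(\zeta)$ consist of those $(\xi_0,\ldots,\xi_K)\in[0,1]^{K+1}$ satisfying

$$
\xi_0=\zeta,\qquad \xi_0\le\tfrac14,\qquad \xi_j\le\min(2\xi_{j-1},2-2\xi_{j-1})\quad\forall j\in[K],
$$

$$
\sum_{j=1}^K4^{-j}\xi_j=\zeta(1-\xi_0),\qquad \xi_{3j+1}\le\tfrac14\quad\forall j\in[\nu], \tag{6}
$$

together with one inequality per clause. Variable $j$ has value $\xi_{3j}$, its negation has value $1-\xi_{3j}$, and the three values in each clause must sum to at least $1/2$.

Put $h(s)=s(1-s)$ and $\Lambda(s)=\min(2s,2-2s)$. Then

$$
4h(\xi_{j-1})\ge4h(\xi_j/2)=\xi_j+h(\xi_j),
$$

with equality exactly when $\xi_j=\Lambda(\xi_{j-1})$. By telescoping, the equation in (6) holds exactly when all these equalities hold and $\xi_K\in\{0,1\}$. The inequalities in (6) then put each $\xi_{3j}$, $j\in[\nu]$, in $[0,1/8]\cup[7/8,1]$. Rounding satisfies the formula, since three false literals sum to at most $3/8$.

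Conversely, $\Lambda^3$ maps each interval $[i/8,(i+1)/8]$ onto $[0,1]$. Starting from $\xi_K=0$ and working backwards, we can realize any satisfying assignment with $\xi_0\in[1/8,1/4]$. So the formula is satisfiable exactly when $P(\zeta)\ne\emptyset$ for some $\zeta\in(0,1)$. Also, $P(1)=\emptyset$.

Add slacks and a homogenizing variable to write this system as $B(\zeta)y=0$, $y\ge0$, with $B(z)$ of degree one. Because of the bounds on $\xi$, a nonzero solution exists exactly when $P(\zeta)\ne\emptyset$. By Gordan's alternative, linear programming finds a vector $e$ with $B(1)^\top e>0$ and $\|e\|_\infty<1$. Set

$$
A(z)=[\,B(z)^\top,\ -\mathrm{Id}\,],\quad b=B(1)^\top\mathbf 1,\quad x^-=(\mathbf 1,0),\quad x^+=(\mathbf 1+e,\ B(1)^\top e).
$$

This describes hiring on two-year contracts under linear targets. The matrix has full row rank everywhere and $S^+=[n]$. Hence $J=[n]$, and (b) and (c) hold. The loss vectors supporting $x^-$ are exactly the vectors $(0,y)$ with $y\ge0$, $y\ne0$ and $B(\zeta)y=0$. By Theorem 1, $x^+$ is attainable exactly when the formula is unsatisfiable. This proves part 2.

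**Duration.** Call a quantity *moderate* if it is at most $2^{\ell^{O(1)}}$. Take $J=J^*$ and choose $w$ in (c) of polynomial bit length. Every move listed in Appendix A.2 can then be taken to have polynomial degree and bit length.

Apply the root bounds to $z(z-1)$ times the product of any two nonzero test polynomials. The gaps between $0,\theta_1,\theta_2,\ldots,1$ have moderate reciprocals. The path therefore has a moderate Lipschitz constant, and $1/\epsilon$ in Appendix A.3 can be chosen moderate.

Suppose that $f_j$ has positive weight at $\theta\in[\epsilon,1-\epsilon]$. The middle-third rule keeps $\zeta(\theta)$ at least $2^{-\ell^{O(1)}}$ away from the real roots of each applicable test of $f_j$. The same holds for its nonreal roots, which are separated from their conjugates. Factoring the test shows that its value is at least $2^{-\ell^{O(1)}}$.

All constants and reciprocal margins in Lemma 3 and in the proof of Theorem 1 are therefore moderate. A moderate $N$ suffices, which proves part 3. □

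## B. Extensions

**Linear control systems.** Consider $s^{t+1}=Ds^t+D'u^t$ with rational matrices and with $(s^t,u^t)$ confined to a rational polyhedron. Splitting free variables into nonnegative parts and adding slacks gives (1). A finite path between two equilibria extends to a transition by holding the equilibrium inputs before and after it. The hard instances in Appendix A.4 have this form, with the previous period's hires as the state. Reachability between two given rational equilibria is therefore coNP-complete.

**Starting away from a steady state.** Fix any history $x^t\ge0$, $t<0$, in a model with finitely many activities. A *continuation* is a real sequence that satisfies the equations in (1) for $t\ge0$.

**Proposition 3** *Suppose that, for $J=[n]$, no loss vector at any $\zeta>0$ supports $x^+$. Then some nonnegative continuation eventually equals $x^+$ if and only if*

- *(i) some nonnegative continuation $x$ converges to $x^+$, and*
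- *(ii) some continuation $\bar x$, of any sign, eventually equals $x^+$.*

*Proof.* Necessity is clear. For sufficiency, let $Q$ be a polynomial right inverse of $R=R_{[n]}$, put $\Pi=\mathrm{Id}-QR$, and let $d$ bound its degree. Then $A\Pi=0$. The power series $e=\sum_{t\ge0}(x^t-\bar x^t)z^t$ satisfies $Re=0$, so $\Pi e=e$. Its coefficients tend to zero.

Let $e_N$ be $\Pi$ times the truncation of $e$ to degrees below $N$. The continuation $\bar x+e_N$ agrees with $x$ before $N$. For large $N$, it equals $x^+$ from $N+d$ onward and is within $o(1)$ of $x^+$ in between.

Now apply Theorem 1 with both endpoints equal to $x^+$. Condition (c) follows from Gordan's alternative at $\zeta=1$. Subtracting $x^+$ from the resulting transition gives a finitely supported sequence $g$ with $Ag=0$, whose coordinates outside $S^+$ are nonnegative and not identically zero. By summing shifts, we can make these coordinates positive for $0\le t\le d$.

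Fix $\eta>0$ with $\eta|g_i^t|<x_i^+/2$ for all $t$ and all $i\in S^+$. For large $N$, the continuation $\bar x+e_N+\eta z^Ng$ is nonnegative and eventually equals $x^+$. □

**Corollary 1** *In the constant-headcount model of Section 4 with finitely many careers, suppose that every survival curve decreases strictly until it reaches zero, and that the entries of $A(z)$ have no common complex root. Then every steady state can be reached exactly from every history with headcount $b$ in period $-1$.*

*Proof.* Since $A(\zeta)>0$, no loss vector supports $x^+\ne0$. Bézout's identity gives (ii).

For (i), replace all leavers by hiring $x^t=u_tx^+$ with $u_t\ge0$. Put $a=Ax^+$. Then $a(z)\sum_{t\ge0}u_tz^t=b/(1-z)-r(z)$, where the polynomial $r$ counts the remaining initial employees. The coefficients of $a$ are positive and strictly decreasing. By the Eneström–Kakeya theorem, $a$ has no root in the closed unit disc. Hence $u_t\to b/a(1)=1$. □
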